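\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\sP}{\#\mathrm{P}}

\begin{document}

\title{On the Cost of Steel's Exact Test with Ties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note examines how far the normal approximation to the conditional
significance probability $p$ of Steel's test with ties can be improved at a cost
polynomial in the total sample size $N$. When the number $K$ of treatments, the
sample sizes and the ties are unrestricted, merely deciding whether $p\le\alpha$
is $\sP$-hard, for every fixed rational level $\alpha\in(0,1)$. With unrestricted
$K$, computing $p$ remains $\sP$-hard when all samples have the same size. For
equal sample sizes the Exponential Time Hypothesis gives two further bounds. With
unrestricted $K$, an error of $2^{-(\log N)^C}$ cannot be guaranteed in
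polynomial time, for some constant $C$. Also, the $N^{O(K)}$ running time of the
standard exact recursion cannot be lowered to $N^{o(K)}$. In contrast, a known
simulation method reaches any inverse polynomial relative error in polynomial
time. With unrestricted $K$ and control size, treatment samples of size three
already make the exact computation $\sP$-hard, while for size two the one-sided
test takes polynomial time. Exact computation for all pairwise comparisons is
shown to be $\sP$-hard as well.

\begin{flushleft}
{\bf Keywords}: Rank Tests, Multiple Comparisons, Exact Inference, Ties,
Computational Complexity

{\bf AMS Subject Classifications}: 62G10, 62J15, 68Q17
\end{flushleft}
\end{abstract}

\section{Introduction and Review}

This note concerns the exact form of the test of Steel \cite{Steel59}, in which
each of $K$ treatment samples is compared with one control sample by a Wilcoxon
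statistic. With tied data the test is carried out conditionally on the pooled
observations. Scholz \cite{Scholz23} found the conditional moments for arbitrary
sample sizes and proved asymptotic normality under the randomization
distribution. His approximation to the significance probability $p$ needs only a
one-dimensional integral. He motivates it by the intractability of the exact
distribution under ties. That leaves open whether the intractability is real, or
whether a better formula or algorithm could remove the approximation error at
moderate cost.

For two samples it can be removed. Pagano and Tritchler \cite{PT83} and
Streitberg and R\"ohmel \cite{SR86} compute the exact distribution of the
Wilcoxon statistic with ties in polynomial time; see \cite{Fast26} for recent
work. For Steel's test van de Wiel \cite{vdWiel02} gave exact algorithms that
allow ties, but they become slow as the design grows. We know of no earlier lower
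bound for this problem. The hardness of counting two-rowed contingency tables,
due to Dyer, Kannan and Mount \cite{DKM97}, does not supply one. It concerns an
unweighted count and relies on exponentially large margins written in binary,
whereas $N$ listed observations have ranks and multiplicities at most $N$.

Our main result, Theorem~\ref{level}, is that for unrestricted designs the
decision of the exact test at a fixed level, say $5\%$, is already as hard as
counting the solutions of an arbitrary Boolean formula. This does not follow
formally from the hardness of computing $p$. The usual bisection argument varies
the level, and here only the data may be varied. The proof uses the two features
of the statistic in \cite{Scholz23}: unequal sample sizes, and standardization by
the conditional variances.

Theorem~\ref{equal} treats samples of equal size. Under the Exponential Time
Hypothesis it limits the accuracy attainable in polynomial time, and it shows
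that the exponent of the exact recursion has the right order in $K$. The latter
holds even under the conditions of Scholz's limit theorem. Both theorems build on
Theorem~\ref{three}, which locates the onset of hardness for the one-sided test
at treatment samples of size three.

We take two hardness results on partitioning numbers from Bosboom et al.\
\cite{Bosboom20} and from Bringmann, D\"urr and W\k{e}grzycki \cite{BDW26}.
Recovering a count from residues or by interpolation goes back to Valiant
\cite{Valiant79a,Valiant79b}, and cancellation under a symmetry of prime order is
a standard device in modular counting, see \cite{FJ15}. The difficulty particular
to Steel's test is that the control sample is itself randomized, so it cannot
simply be chosen to encode a hard problem. We use ties to fix it modulo a prime.

All our lower bounds concern the worst case, and the data sets we construct are
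large and artificial. They do not question the accuracy of the normal
approximation on ordinary data, or the validity of Monte Carlo tests.

\section{Assumptions and Notation}\label{notation}

A data set lists $n_0$ control observations and $n_i$ observations for treatment
$i=1,\ldots,K$, in total $N$, not all equal. The tie classes of the pooled sample
have sizes $d_1,\ldots,d_e$. A \emph{split} assigns the $N$ units to labeled
samples of the given sizes, and all splits are equally likely. We write
$(x)_j=x(x-1)\cdots(x-j+1)$, and logarithms have base $2$. For a split let
\[
U_i=\sum_{x\in\text{control}}\ \sum_{y\in\text{treatment }i}\sgn(y-x).
\]
This is twice the centered Mann-Whitney statistic. Let
$\theta_j=1-\sum_\nu (d_\nu)_j/(N)_j$ be the probability that $j$ distinct random
units are not all tied. A summand of $U_i$ has mean $0$ and variance $\theta_2$.
Two summands have covariance $\theta_3/3$ if they share one unit, and $0$ if they
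share none. Hence the variance formula of \cite{Scholz23} can be written as
\begin{equation}\label{variance}
\var(U_i)=n_0n_i\Big(\theta_2+\frac{n_0+n_i-2}{3}\,\theta_3\Big)
=\frac{\theta_3}{3}\,n_0n_i(n_0+n_i+\kappa),
\end{equation}
where $\kappa=3\theta_2/\theta_3-2$. Since $0<\theta_2\le\theta_3\le1$, we have
$|\kappa|\le2$.

With $Z_i=U_i/\sqrt{\var(U_i)}$ the three test statistics are
\[
\hat S_{\max}=\max_i Z_i,\qquad \hat S_{\min}=\min_i Z_i,\qquad
\hat S_{\rm abs}=\max_i|Z_i| .
\]
The significance probability $p$ is the fraction of splits whose statistic is at
least as extreme as the observed one. We call these splits \emph{extreme} and the
others \emph{accepted}. Reversing the order of the data exchanges the two
one-sided tests, so $\hat S_{\min}$ needs no separate proofs. When
$n_1=\cdots=n_K$ the standardization is immaterial, and we work with the $U_i$.
The limit theorem in \cite{Scholz23} is for fixed $K$ and assumes

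\smallskip
\noindent $C_1$:\quad each $n_i/N$ has a positive limit as $N\to\infty$,\\
$C_2$:\quad $\max_\nu d_\nu/N\le1-\epsilon$ for a fixed $\epsilon>0$.
\smallskip

A problem is \emph{$\sP$-hard} if, with a subroutine for it, one can count the
satisfying assignments of a Boolean formula in deterministic polynomial time. The
Exponential Time Hypothesis (ETH) \cite{IP01} says that, for some $\rho>0$, 3-SAT
in $v$ variables cannot be solved in time $O(2^{\rho v})$.

Let $a_1,\ldots,a_{Kr}$ be nonnegative integers, written in unary, with sum $KB$.
Let $H$ be the number of ordered partitions of $\{1,\ldots,Kr\}$ into $K$ sets of
size $r$, on each of which the $a_j$ sum to $B$. We use two facts about $H$.

\smallskip
\noindent $F_1$:\quad \emph{Computing $H$ is $\sP$-hard for $r=3$.}

Given a set $X$ and multisets $Y,Z$ of $K$ positive integers each, and a target
sum, it is $\sP$-hard to count the partitions into triples $(x,y,z)$ having that
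sum, even with unary input \cite[Theorem 2.4]{Bosboom20}. We may assume that the
total is $K$ times the target. Add $\Omega$ to the members of $Y$, $4\Omega$ to
those of $Z$, and $5\Omega$ to the target, where $\Omega$ exceeds the total of
all the numbers. Any three numbers with the new target sum then come from
$X$, $Y$ and $Z$, one from each. Thus $H$ is the required count times $K!$ times
the factorials of the multiplicities in $Y$ and $Z$.

\smallskip
\noindent $F_2$:\quad \emph{Under ETH, for $r=B$ one cannot decide whether $H>0$
in time $O(B^{\psi(K)})$ for each fixed $K$, with $\psi(K)=o(K)$.}

Under ETH, packing $n$ integers into a fixed number $K$ of bins of capacity $B$
cannot be decided in time $2^{o(n)}B^{o(K)}$ \cite[Theorem 1.1]{BDW26}. Discard
zero items, and answer no if the total exceeds $KB$. Otherwise add ones until the
total is $KB$, and then zeros until there are $KB$ items. A packing exists exactly
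when $H>0$.

\section{Exact and Approximate Significance Probabilities}\label{algorithms}

We first record what standard methods achieve. Go through the tie classes in
increasing order. Suppose the samples have so far received $b_0,\ldots,b_K$ units
and receive $c_0,\ldots,c_K$ from the next class. The number of ways to do this
is a multinomial coefficient, and $U_i$ increases by $c_ib_0-c_0b_i$. Keeping
track of the counts and the partial sums gives the joint distribution of the
$U_i$ in time $N^{O(K)}$.

For a single $U_i$ the other treatments can be merged, and the time is polynomial
in $N$ whatever $K$ is. Tracing the recursion backwards also samples a uniform
split with a prescribed value of $U_i$.

This allows the importance sampling method of Karp, Luby and Madras \cite{KLM89}.
The extreme splits form a union $E_1\cup\cdots\cup E_K$, where $E_i$ depends only
on $U_i$. Put $\Sigma=\sum_iP(E_i)\le Kp$. Choose $i$ with probability
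$P(E_i)/\Sigma$, draw a uniform split from $E_i$, and divide $\Sigma$ by the
number of $E_j$ that contain it. The result has mean $p$ and variance at most
$Kp^2$. An average of $\lceil4K/\varepsilon^2\rceil$ repetitions therefore has
relative error at most $\varepsilon$ with probability at least $3/4$. So every
relative error $N^{-s}$, with $s$ fixed, is attainable in randomized polynomial
time.

\section{Small Treatment Samples}\label{small}

\begin{theorem}\label{three}
Let $K$ and $n_0$ be unrestricted. For $n_1=\cdots=n_K=3$, computing $p$ is
$\sP$-hard for each of the three statistics, even if no tie class contains more
than $1\%$ of the observations. For $n_1=\cdots=n_K=2$ and a one-sided statistic,
$p$ can be computed in polynomial time for every tie pattern.
\end{theorem}

We give the construction for general $r$, since it is needed again. Adding a
constant to all $a_j$, and $r$ times that constant to $B$, does not change $H$.
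Taking $M=100(1+\max_j a_j)$ and adding $0.99M$, we may assume
\[
0.99M\le a_j\le M-1,\qquad M\ge100 .
\]
Let $q>\max(K,r)$ be a prime. The pooled sample consists of $M$ \emph{blocks} of
$q$ tied observations, at the values $1,\ldots,M$, and $Kr$ untied observations,
the $j$-th of which lies in $(a_j,a_j+1)$. The control has size $c=qM$ and each
treatment has size $r$. No tie class exceeds $1\%$ of the data. Put
$t_0=q(2B-rM)$, so that
\begin{equation}\label{t0}
0.98\,rc\le t_0\le r(c-2q).
\end{equation}
We claim that for every $t\in(t_0,t_0+2q]$
\begin{equation}\label{congruence}
\#\{\text{splits}:\max_iU_i<t\}\ \equiv\ \#\{\text{splits}:\max_i|U_i|<t\}
\ \equiv\ H\pmod q .
\end{equation}

Let the group $(\mathbb Z/q\mathbb Z)^M$ act on the splits by rotating the units
within each block. This preserves every $U_i$. An orbit with more than one member
has size divisible by $q$, so only the fixed splits matter modulo $q$. In a fixed
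split each block lies within one sample. Since $q>r$, that sample is the control,
which therefore consists exactly of the blocks. The $j$-th untied observation
then contributes $q(2a_j-M)>0$ to the statistic of its treatment. If the $a_j$ in
treatment $i$ sum to $B_i$, then
\[
U_i=t_0+2q(B_i-B)>0 .
\]
All $U_i$ are below $t$ exactly when all $B_i\le B$. As $\sum_iB_i=KB$, this
means that all $B_i=B$, which proves (\ref{congruence}).

The threshold in a significance probability must be the observed value of the
statistic. We therefore need a split with $\max_iU_i\in(t_0,t_0+2q]$, found
without solving the partition problem. Arrange the units in increasing order and
give the lowest $Kr$ positions to the treatments. Then all $U_i\le0$. Move the
control labels, one after another, down through this run of treatment labels by
exchanging neighbors. At the end all $U_i\ge r(c-q+1)>t_0$.

An exchange alters the comparison of the two neighbors by at most $2$. Each other
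unit in their tie classes accounts for a change of at most $1$ in $U_i$, and the
remaining units for none. So no $U_i$ changes by more than $2q$ in one step. Take
as observed data the first split for which $t=\max_iU_i$ exceeds $t_0$. Then
$t\le t_0+2q$.

In this split at most one control label lies inside the run. The scores
$s(y)=\sum_{x\in\text{control}}\sgn(y-x)$ of two treatment units thus differ by
at most $2+2(q-1)=2q$. Hence all $U_i\ge t-2qr>0$, and $t$ is also the observed
value of $\max_i|U_i|$.

For either statistic, the significance probability of these data determines $H$
modulo $q$. Use the first $Kr$ primes above $\max(K,r)$. They are polynomially
bounded, and their product exceeds $K^{Kr}\ge H$. The Chinese remainder theorem
gives $H$, and the first assertion of Theorem~\ref{three} follows from $F_1$.

For the second assertion fix the control sample for the moment. The scores $s(y)$
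are nondecreasing in $y$ and constant on tie classes. Call two classes, or units
in them, \emph{compatible} if their scores sum to less than the observed maximum
$t$. Up to the factor $K!$, the accepted splits are the perfect matchings of the
noncontrol units into compatible pairs.

We count these by the usual peeling of a threshold graph. Keep an interval
$[\mu,\nu]$ of unprocessed classes and a pool of unmatched units, initially
empty. If classes $\mu$ and $\nu$ are compatible, move the noncontrol units of
class $\mu$ to the pool and remove that class. Pool members are then always
compatible with each other and with all unprocessed classes. If $\mu$ and $\nu$
are not compatible, the $j$ noncontrol units of class $\nu$ can only be matched
into the pool. For a pool of size $P$ this can be done in $(P)_j$ ways, after
which class $\nu$ and the $j$ partners are removed. At the end the remaining pool
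is matched freely.

To sum over control samples, choose the number of control units in a class, with
its binomial weight, when the class first becomes an end of the interval. The
recursion needs only $\mu,\nu,P$ and the numbers of control units below $\mu$, in
$\mu$, in $\nu$ and above $\nu$. Together with $n_0$ these determine the two
scores being compared. Paths that do not use exactly $n_0$ control units are
discarded. There are polynomially many states, which completes the proof.

\section{An Example}

The congruence can be checked by hand in a small case. We omit the preliminary
shift, which the one-sided congruence does not need. Take $K=r=2$, the numbers
$0,0,1,1$, and $B=M=1$, $q=3$. Then $H=4$ and $t_0=0$. A suitable pooled sample is
\[
0.1,\quad 0.2,\quad 1,\quad 1,\quad 1,\quad 1.1,\quad 1.2,
\]
with $210$ splits into samples of sizes $3,2,2$. Those with $\max(U_1,U_2)<1$ are
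distributed as follows.
\begin{center}
\begin{tabular}{l|cccc|c}
tied units in the control & 3 & 2 & 1 & 0 & total\\ \hline
number of splits & 4 & 30 & 36 & 12 & 82
\end{tabular}
\end{center}
The first entry is $H$. The other three are multiples of $3$, because in those
splits the block is divided among several samples.

\section{Equal Sample Sizes}\label{balanced}

\begin{theorem}\label{equal}
Consider data with $n_0=n_1=\cdots=n_K$ and any one of the three statistics.
\begin{itemize}
\item[(a)] For unrestricted $K$ and every fixed $\eta>0$, computing $p$ with
absolute error at most $2^{-N^\eta}$ is $\sP$-hard. For the one-sided statistics
this remains true if $p$ is known to lie in any fixed nonempty open subinterval
of $(0,1)$.
\item[(b)] There is a constant $C$ such that, under ETH and for unrestricted $K$,
no polynomial time algorithm computes $p$ with absolute error at most
$2^{-(\log N)^C}$. If ETH holds for randomized algorithms, this includes
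algorithms that succeed with probability at least $3/4$.
\item[(c)] Under ETH, no algorithm computes $p$ exactly in time $O(N^{\psi(K)})$
for each fixed $K$, with $\psi(K)=o(K)$. This holds even for data that satisfy
$C_2$ with $\epsilon=1/(2(K+1)^2+5)$.
\end{itemize}
\end{theorem}

Condition $C_1$ is automatic in (c). Parts (b) and (c) should be compared with
the two algorithms of Section~\ref{algorithms}.

The proof pads a \emph{core} of $m$ positive observations with zeros. A split of
the padded data induces an \emph{allocation} of the core units to the samples.
Let $m_i$ be the number allocated to sample $i$, and let $U_i'$ be the statistic
computed from the core units alone. Comparing core units with zeros gives
\begin{equation}\label{padding}
U_i=n_0m_i-n_im_0+U_i',\qquad |U_i'|\le m^2/4 .
\end{equation}
A given allocation has probability $\prod_{i=0}^K(n_i)_{m_i}/(N)_m$. Here and in
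the Appendix we may assume that $m$ is large, since a core of bounded size can be
handled by enumeration.

Suppose the core is a data set with control size $c$, with $K$ treatments of size
$r$, and with observed maximum $\max_iU_i'=t$. Fill the control with zeros up to
size $n$, and each treatment up to size $n+\delta$, where $\delta\in\{0,2\}$. The
new observed maximum is $T=nr-(n+\delta)c+t$, and for every allocation
\begin{equation}\label{difference}
U_i-T=n\big[(m_i-m_0)-(r-c)\big]-\delta(m_0-c)+(U_i'-t).
\end{equation}
For $n\ge m^2$ the first term decides the sign unless it vanishes. So the set of
extreme allocations does not depend on $n$, and
\begin{equation}\label{polynomial}
(N)_m\,p=G(n):=\sum_{\text{extreme allocations}}(n)_{m_0}\prod_{i=1}^K(n+\delta)_{m_i}.
\end{equation}
Likewise $(N)_m(1-p)=F(n)$, the same sum over the accepted allocations. Both $F$
and $G$ are polynomials of degree at most $m$. The values of $p$ at any $m+1$
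sizes $n\ge m^2$ determine them. We then evaluate them at a small argument, where
most terms vanish. This is done twice.

First let the core be a data set from Section~\ref{small}, so that $c>r$. Use
$\hat S_{\max}$ and $\delta=2$. Only allocations with $m_0\le c$ contribute to
$F(c)$. By (\ref{difference}), acceptance then requires $m_i\le m_0+r-c\le r$ for
all $i\ge1$. Since $m=c+Kr$, all these inequalities are equalities. Thus $F(c)$
is $c!\,((c+2)_r)^K$ times the number of accepted splits of the core. We have
reduced the problem to data sets whose treatment size exceeds the control size by
$2$. Their observed maximum $T$ is negative.

Next let the core be one of these data sets. In the notation for the new core,
$r=c+2$ and $t<0$. Take $\delta=0$, so that the padded samples have equal size
and $T=2n+t>0$. Only allocations with all counts at most $r$ contribute to
$G(r)$, and these have $m_0\ge c$. If $m_0>c$, then all $m_i-m_0<2$ and the
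allocation is accepted. If $m_0=c$, it is a split of the core. Thus $G(r)$ is
$(r)_c\,(r!)^K$ times the number of extreme splits of the core.

The same number can be found from the two-sided significance probabilities of the
padded data. Their observed $U_i=2n+U_i'$ are all positive, so the threshold is
still $T$. The additional event $U_i\le-T$ reads $n(m_i-m_0+2)+U_i'+t\le0$, which
again does not depend on $n\ge m^2$. If all counts are at most $r$, this event
requires $m_i=r-2$, all other counts equal to $r$, and $U_i'\le-t$. Such
allocations are not extreme for the one-sided test. They are defined by a single
comparison, so Section~\ref{algorithms} counts them in polynomial time, and their
contribution to $G(r)$ can be subtracted.

For (a), note that $p$ is a multiple of $1/(N)_m$ by (\ref{polynomial}). It can
therefore be recovered from any approximation with error below $N^{-m}/2$. In the
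second padding we are free to choose $n\ge m^{2/\eta}$ as well, and then
$2^{-N^\eta}<N^{-m}/2$ for large $m$. Theorem~\ref{three} gives the first
assertion.

For the second assertion choose a rational $\gamma>0$ with $1-\exp(-\gamma)$ in
the given interval. In the second padding add treatments consisting of $n$ zeros,
until there are $K'$ treatments. A treatment without core units has $U_i\le0<T$.
So the observed maximum is unchanged, and the right side of (\ref{polynomial})
becomes $\sum_{j\le m}\binom{K'}{j}G_j(n)$. Here $G_j$ sums over the extreme
allocations that occupy exactly the treatments $1,\ldots,j$, and possibly the
control. This is a polynomial of degree at most $m$ in $K'$. Its value at $K'=K$
follows from the values at
\[
K'=\lceil m^2/(2\gamma)\rceil+j,\qquad j=0,\ldots,m .
\]
For these designs $P(m_0>0)\le m/K'\to0$ as $m\to\infty$. When $m_0=0$, an
allocation is extreme exactly when some $m_i\ge2$, because $n<T<2n$. The
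probability that all core units fall into different samples is
$(K'+1)_m\,n^m/(N)_m$, which tends to $\exp(-\gamma)$ uniformly in $j$ and
$n\ge m^2$. Hence all the significance probabilities we use lie in the given
interval.

For (b), start from a 3-SAT formula of length $L$ in $v$ variables. After
removing repeated clauses, $L=O(v^3\log v)$. The reductions so far lead to at
most $L^b$ cores for the second padding, each with $m\le L^b$, where $b$ is an
absolute constant. Use the $m+1$ smallest sizes $n\ge\max(m^2,2^{L^{1/4}})$. With
$C=4b+2$ and $L$ large,
\[
(\log N)^C\ge L^{b+1/4}\log N>m\log N+1 .
\]
An algorithm as in (b) would therefore give each $p$ exactly, and would decide
satisfiability in time $2^{O(L^{1/4})}=2^{o(v)}$. A randomized algorithm is first
made reliable by taking medians of repeated runs.

For (c), we add one step to secure $C_2$. Take data with common sample size
$n>K+1$, and put $\Gamma=2(K+1)^2+4$. For a prime $q\in(n,\Gamma n]$ add $q$
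observations to every sample, all tied at a new lowest value. By (\ref{padding})
the observed $U_i$ do not change. The largest tie class is now a fraction at most
$\Gamma/(\Gamma+1)=1-\epsilon$ of the data.

Divide the new class into $K+1$ blocks of size $q$ and rotate them as in
Section~\ref{small}. Since $n+q<2q$, a fixed split has exactly one block in each
sample. So the new number of accepted splits is congruent modulo $q$ to $(K+1)!$
times the old one, and $(K+1)!$ is invertible modulo $q$. By Chebyshev's bounds
the product of the primes up to a large $x$ lies between $\exp(x/2)$ and
$\exp(2x)$. The product of our primes is thus at least
$\exp((K+1)^2n)>(K+1)^{(K+1)n}$. This exceeds the old number of splits, so the
residues determine the old count.

The construction of Section~\ref{small}, the two paddings and this last step all
preserve $K$. Starting from $r=B$, they produce at most $(KB)^b$ data sets of
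size at most $(KB)^b$, in time $O((KB)^b)$, for another absolute constant $b$. An
algorithm as in (c) would compute $H$ in time $O(B^{b(\psi(K)+1)})$ for each
fixed $K$, contrary to $F_2$. This completes the proof.

Theorem~\ref{equal} gives a precise sense in which ties obstruct tabulation.
Without ties the null distribution for equal sample sizes depends only on $n$ and
$K$. A table of size polynomial in $N$ then covers all such designs with $N$
observations. With ties, a table of polynomial size that could be consulted in
polynomial time would give polynomial size circuits for every counting problem in
$\sP$, however long the table took to prepare.

\section{Testing at a Fixed Level}

To carry out the exact test one does not need $p$ itself, only its position
relative to the level. This does not make the problem easier.

\begin{theorem}\label{level}
Fix a rational $\alpha\in(0,1)$ and any one of $\hat S_{\max}$, $\hat S_{\min}$
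and $\hat S_{\rm abs}$. For data with unrestricted $K$, sample sizes and ties,
deciding whether $p\le\alpha$ is $\sP$-hard.
\end{theorem}

The proof is in the Appendix. Its idea is that in data consisting mostly of
zeros, the size of a treatment determines, through (\ref{variance}), how many
nonzero observations it needs in order to reach the observed statistic.
Treatments that need $1,2,3,\ldots$ such observations affect $p$ on ever finer
scales. By adjusting their sizes we bring $p$ so close to $\alpha$ that the
decision answers a chosen question about a hard count.

Thus, unless every counting problem in $\sP$ can be solved in polynomial time,
any refinement of the normal approximation that is computable in deterministic
polynomial time disagrees with the exact $5\%$ test on infinitely many data sets.
We do not know whether Theorem~\ref{level} holds for equal sample sizes, or how
small the constant $C$ in Theorem~\ref{equal} can be made.

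\section{All Pairwise Comparisons}

The tests of Dwass \cite{Dwass60} and Steel \cite{Steel60} compare every pair of
samples. Consider the largest absolute standardized statistic over all pairs,
with the conditional variances (\ref{variance}) as in \cite{Scholz23}. Computing
its significance probability is also $\sP$-hard for an unrestricted number of
samples, even if all samples but one have size three.

To see this, take the data of Section~\ref{small} with $r=3$, so that $c\ge500$
and $\theta_3\ge\theta_2\ge0.99$. A comparison of two treatments has $|U|\le9$
and variance at least $21\theta_2$. Its standardized value is thus below $2$ in
every split. A comparison with the control has variance at most $c(c+4)$, and the
observed maximum exceeds $2.94c$ by (\ref{t0}). The observed statistic therefore
exceeds $2.9$. Comparisons between treatments never reach it, and the
significance probability equals that of $\hat S_{\rm abs}$.

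\section*{Appendix}

Here we prove Theorem~\ref{level}. Take as core a data set from
Section~\ref{small} with $r=3$. It has $m=c+3K$ positive observations, with
$3K\le m/2$, and observed maximum $t$. For $0\le j\le K$ let
\[
A_j=P(U_1'<t,\ldots,U_j'<t)
\]
under the randomization of the core. Then $A_0=1$, and computing $A_K$ is
$\sP$-hard. It suffices to find $A_k$ in polynomial time, given
$A_0,\ldots,A_{k-1}$ and a subroutine that decides whether $p\le\alpha$.

The number $A_k$ is a multiple of $1/Q$, where
\[
Q=\frac{m!}{c!\,6^k\,(m-c-3k)!}
\]
counts the choices of a control and $k$ triples. Let $a\in(0,1)$ be an odd
multiple of $1/(2Q)$. We shall construct, in polynomial time, a data set for
which
\begin{equation}\label{goal}
p\le\alpha\quad\Longleftrightarrow\quad A_k>a .
\end{equation}
Bisection then finds $A_k$ with $O(m\log m)$ calls. Throughout, $m$ is large in
terms of $\alpha$.

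\medskip
\noindent\emph{The designs.}
Fix a positive integer $\lambda$ with $\exp(-\lambda)<1-\alpha$, and put
\[
h=m^6,\qquad g=36h,\qquad s_\ell=(2\ell-1)^2h,\qquad n_0=m^{17},\qquad N=2n_0 .
\]
The pooled sample always consists of the core and $N-m$ zeros. Besides a control
of size $n_0$, a design has the following treatments:
\begin{itemize}
\item $k$ \emph{main} treatments of size $g$, numbered $1,\ldots,k$;
\item at most $\lambda N/m$ \emph{tuning} treatments of type $1$, each of size $1$;
\item for each $\ell=2,\ldots,m$, exactly $h$ tuning treatments of type $\ell$,
with sizes in $[s_\ell,s_\ell+h]$;
\item one \emph{reservoir}, whose size $s_*$ makes the total equal to $N$.
\end{itemize}
Every tuning treatment has size at most $4m^8$. The main and tuning treatments
together have size at most
\begin{equation}\label{mass}
36m^7+4m^{15}+\lambda N/m\ \le\ (\lambda+1)N/m-m .
\end{equation}
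In particular $N/4+m\le s_*\le n_0$.

In the observed data, the control contains the control of the core. The first
main treatment contains a triple of the core that attains $t$. All other core
units are in the reservoir, and all remaining places hold zeros. By
(\ref{padding}) the observed value of $U_1$ is $T=3n_0-gc+t$.

Say that a treatment \emph{signals} in a split if its $Z_i$ is at least the
observed $Z_1$. By (\ref{variance}), a treatment of size $s$ signals exactly when
\begin{equation}\label{threshold}
U_i\ \ge\ T(s):=T\sqrt{\frac{s(n_0+s+\kappa)}{g(n_0+g+\kappa)}} .
\end{equation}

\medskip
\noindent\emph{Which treatments signal.}
We have $T(s)\ge n_0\sqrt{s/g}$ for $1\le s\le n_0$. Also $-sm\le U_i\le n_0m$,
since the larger member of an untied pair is a core unit. As $m^2g<n_0$, it
follows that $U_i>-T(s)$ for every treatment in every split. As $s_*>m^2g$, the
reservoir never signals. Treatments without core units have $U_i\le0$ and do not
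signal either. Consequently the observed values of $\hat S_{\max}$ and
$\hat S_{\rm abs}$ both equal the observed $Z_1$. For both statistics, $p$ is the
probability that some treatment signals.

For a tuning treatment of size $s\le4m^8$, (\ref{padding}) and (\ref{threshold})
give, uniformly,
\[
\frac{U_i}{n_0}=m_i+O(m^{-8}),\qquad
\frac{T(s)}{n_0}=\frac12\sqrt{\frac sh}+O(m^{-8}).
\]
For type $\ell\ge2$ the number $\frac12\sqrt{s/h}$ lies in
$[\ell-\frac12,\ell-\frac14]$. For type $1$ we have $0<T(1)/n_0<\frac12$. Hence a
tuning treatment of type $\ell$ signals exactly when it contains at least $\ell$
core units.

For a main treatment
\[
U_i-T=n_0(m_i-3)-g(m_0-c)+(U_i'-t).
\]
Since $|U_i'-t|<m^2<g$ and $gm+m^2<n_0$, the first nonzero term decides the sign.
The treatment signals if $m_i\ge4$, and does not if $m_i\le2$. If $m_i=3$, it
signals exactly when $m_0<c$, or when $m_0=c$ and $U_i'\ge t$.

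Given all the counts $m_i$, the allocation of the core units is uniform. Let $j$
be the number of main treatments with $m_i=3$. The conditional probability that
no main treatment signals is $0$ if one of them has $m_i\ge4$. Otherwise it is
\[
\begin{cases}
1&\text{if $j=0$ or $m_0>c$},\\
0&\text{if $j\ge1$ and $m_0<c$},\\
A_j&\text{if $j\ge1$ and $m_0=c$}.
\end{cases}
\]
Let $\phi_a\in[0,1]$ be this function of $m_0,\ldots,m_k$, with the one unknown
value $A_k$ replaced by $a$. Let $I$ indicate that no tuning treatment signals,
and put $p_a=1-E(\phi_aI)$. Then
\begin{equation}\label{affine}
p=p_a+w\,(a-A_k),\qquad w=P(m_0=c,\ m_1=\cdots=m_k=3,\ I=1).
\end{equation}
Keeping in $w$ only the allocations that put all remaining core units into the
reservoir, and using $3k\le m/2$, we get for every design
\begin{equation}\label{weight}
\frac wQ\ \ge\ \frac{(n_0)_c\,((g)_3)^k\,(s_*)_{m-c-3k}}{(N)_m}
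\ \ge\ \frac{(N/4)^{m-3k}}{N^m}\ \ge\ 4^{-m}N^{-m/2}.
\end{equation}

Unlike $p$, the number $p_a$ is easy to compute. View the design as $N$ places
grouped into samples, of which the core occupies a uniformly random set of $m$.
Consider the sets with $I=1$, no main count above $3$, and given values of $m_0$
and $j$. Their number is $\binom{n_0}{m_0}\binom kj\binom g3^j$ times the
coefficient of $z^{m-m_0-3j}$ in
\[
(1+z)^{s_*}\Big(1+gz+\tbinom g2z^2\Big)^{k-j}
\prod_{\text{tuning treatments}}\ \sum_{i<\ell}\binom siz^i ,
\]
where $s$ and $\ell$ denote the size and type of the treatment. This gives $p_a$
exactly in polynomial time.

\medskip
\noindent\emph{Adjusting the sample sizes.}
A \emph{move of type $\ell\ge2$} transfers one place from the reservoir to a
tuning treatment of type $\ell$ whose current size $s$ is below $s_\ell+h$. A
move of type $1$ turns one place of the reservoir into a new treatment of type
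$1$; in that case put $s=0$. A move changes neither $N$ nor $\phi_a$.

A move changes $I$, from $1$ to $0$, exactly when the transferred place is
occupied, the $s$ old places contain exactly $\ell-1$ core units, and no other
tuning treatment signals. The probability of this is at most
\[
\pi_\ell(s)=\binom s{\ell-1}\frac{(m)_\ell}{(N)_\ell}.
\]
For a lower bound require the other $m-\ell$ core units to lie in the control or
in the reservoir. In that event $\phi_a=1$. If these two samples have $R$ places
after the move, the event has probability
$\pi_\ell(s)\,(R)_{m-\ell}/(N-\ell)_{m-\ell}$. By (\ref{mass}),
\[
\frac{(R)_{m-\ell}}{(N-\ell)_{m-\ell}}\ \ge\ \Big(\frac{R-m}N\Big)^m
\ \ge\ \Big(1-\frac{\lambda+1}m\Big)^m\ \ge\ \beta:=\exp(-\lambda-2).
\]
Put $\pi_\ell^-=\pi_\ell(s_\ell)$ and $\pi_\ell^+=\pi_\ell(s_\ell+h)$, and note
that $\pi_1(s)=m/N$ for all $s$. We have shown that every move of type $\ell$
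increases $p_a$ by an amount in $[\beta\pi_\ell^-,\pi_\ell^+]$.

For $\ell\ge2$ we have $s_{\ell-1}+h\le s_\ell$ and $s_\ell-\ell+2\ge(\ell-1)h$,
so that
\begin{equation}\label{scales}
\pi_{\ell-1}^+\ \le\ \pi_{\ell-1}(s_\ell)
=\frac{\ell-1}{s_\ell-\ell+2}\cdot\frac{N-\ell+1}{m-\ell+1}\,\pi_\ell^-
\ \le\ \frac Nh\,\pi_\ell^- .
\end{equation}

Start with no treatments of type $1$, and with all other tuning treatments at
their smallest sizes. Then $p_a$ is at most the probability that some core unit
falls into a main or tuning treatment. This is at most
$m(36m^7+4m^{15})/N<\alpha$. Now, for $\ell=1,\ldots,m$ in turn, make moves of
type $\ell$ until the next one would give $p_a>\alpha$. We claim that each stage
stops before its moves are used up, and therefore ends with
\begin{equation}\label{gap}
0\le\alpha-p_a<\pi_\ell^+ .
\end{equation}
For $\ell=1$, making all $\lambda N/m$ moves would give
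\[
1-p_a\le P(I=1)\le(1-\lambda/m)^m\le\exp(-\lambda)<1-\alpha,
\]
so the stage stops earlier. For $\ell\ge2$ there are $h^2$ moves available. By
(\ref{scales}), making all of them would increase $p_a$ by at least
\[
h^2\beta\pi_\ell^-\ \ge\ \frac{\beta h^3}N\,\pi_{\ell-1}^+
=\frac{\beta m}2\,\pi_{\ell-1}^+\ >\ \pi_{\ell-1}^+ .
\]
This exceeds the gap left by the previous stage, which proves the claim. The
procedure makes fewer than $N=2m^{17}$ moves and evaluates only $p_a$, so it runs
in polynomial time.

After the last stage, (\ref{gap}) and (\ref{weight}) give
\[
0\le\alpha-p_a<\pi_m^+\le\frac{m\,(4m^8)^{m-1}}{(N/2)^m}
\le\Big(\frac{8m^8}N\Big)^m<\frac12\,4^{-m}N^{-m/2}\le\frac w{2Q},
\]
where we used $32m^8/\sqrt N\to0$. Finally, $|a-A_k|\ge1/(2Q)$. If $A_k>a$, then
(\ref{affine}) gives $p<p_a\le\alpha$. If $A_k<a$, it gives
$p\ge p_a+w/(2Q)>\alpha$. This is (\ref{goal}), and Theorem~\ref{level} is proved.

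\end{document}
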